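# GENERIC EXACT DUALITY AND CONSTRAINT QUALIFICATIONS FOR CONE-CONVEX SET VECTOR FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Abstract. – *We consider finitely many criteria and constraints that are cone-convex set functions, in the sense of Morris, on a finite atomless measure space. Kouada's duality theorem characterizes the proper solutions of such problems under weak continuity and Slater's condition. We improve it in two ways. For weakly continuous data defined on the whole σ-algebra, we replace Slater's condition by one that is necessary and sufficient for the theorem to hold for all criteria. For bounded data with closed epigraph that satisfy a relative interior condition, we show that adding any additive cost outside a σ-porous set makes the duality exact: every maximal dual value is attained by a feasible set, and every minimal solution, proper or not, has a matrix multiplier.*

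Keywords: Cone-convex set function, vector optimization, constraint qualification, converse duality, σ-porous set.

Résumé. – *Nous améliorons le théorème de dualité de Kouada pour les fonctions cône-convexes d'ensemble sur un espace de mesure finie sans atome. Pour des données faiblement continues sur toute la tribu, la condition de Slater est remplacée par une qualification nécessaire et suffisante. Pour des données bornées, d'épigraphe fermé et vérifiant une condition d'intérieur relatif, la dualité devient exacte après ajout d'un coût additif pris hors d'un ensemble σ-poreux.*

Mots clés : Fonction cône-convexe d'ensemble, optimisation vectorielle, qualification des contraintes, dualité réciproque, ensemble σ-poreux.

## 1. INTRODUCTION

We work on a finite atomless measure space $(\Omega,\mathcal A,\mu)$, normalized so that $\mu(\Omega)=1$. The space $L^1$ need not be separable. A set $A$ is identified with its indicator $I_A$, a point of
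$$X=\{h\in L^\infty:0\le h\le1\}.$$
The word "weak" refers to the topology $\sigma(L^\infty,L^1)$, and a bar denotes weak closure. On $X$ this topology is compact and agrees with the weak topology of $L^2$. For $\psi\in L^1$ we write $\langle\psi,h\rangle=\int\psi h\,d\mu$ and $\psi(A)=\langle\psi,I_A\rangle$. The metric $d(A,B)=\mu(A\triangle B)$ is complete. Since
$$\|h-I_A\|_1=\langle1-2I_A,\,h-I_A\rangle\qquad(h\in X),\tag{1}$$
a net in $X$ that converges weakly to an indicator converges in $L^1$. The scalar product of Euclidean vectors is written $xy$, and $C^*$ is the positive polar of a cone $C$.

A *Morris sequence* for $(\alpha,A,B)$, where $0\le\alpha\le1$, is a sequence $Z_n=A_n\cup B_n\cup(A\cap B)$ with $A_n\subset A\setminus B$, $B_n\subset B\setminus A$, and with $I_{A_n}\to\alpha I_{A\setminus B}$ and $I_{B_n}\to(1-\alpha)I_{B\setminus A}$ weakly. Morris [13] used these sequences to define convex set functions, and Chou, Hsia and Lee [4] extended the definition to subfamilies of $\mathcal A$. Vector problems were treated under Slater's condition in [7, 8, 10]. Kouada then proved ([9], Theorem 22) that, for weakly continuous data satisfying Slater's condition, a feasible set is a proper solution exactly when it has scalar multipliers, and that it then has a matrix multiplier.

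That theorem has three limitations. Slater's condition excludes even the constraint $\mu(A)=1/2$. Improper minimal solutions receive no multiplier. The duals are restricted to values taken by feasible sets, so they may have no feasible point. The common difficulty is that a relaxed problem on $X$ may have only fractional solutions.

Theorem 12 removes the first limitation. For weakly continuous data on $\mathcal A$ it gives the weakest possible constraint qualification. For bounded data with closed epigraph on any convex subfamily it requires only a relative interior condition. In this second setting, Theorem 13 removes the other two limitations after a generic additive perturbation of the criteria. Example 14 a) shows that the perturbation cannot be omitted.

The closest genericity results are the following. Domínguez Corella and Wachsmuth ([5], Theorem 3.11) show that a single weakly continuous objective under pointwise constraints has a bang-bang minimizer after a generic linear perturbation. Mazzola and Nguyen [12] treat generic linear costs under finitely many linear integral constraints. Bernard and Contreras [3] show that, generically, all minimizer sets in a $k$-dimensional affine family of linear problems have dimension at most $k$. Here we need a unique minimizer, which must be a set, for all weights and multipliers at once, with data that may be nonlinear and weakly discontinuous.

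Section 2 proves a rounding theorem that provides this. Section 3 applies it to duality.

## 2. SIMULTANEOUS ROUNDING FOR CONE-CONVEX SET VECTOR FUNCTIONS

Let $\mathcal S\subset\mathcal A$ be nonempty, let $\Lambda\subset\mathbb R^l$ be a closed convex cone, and let $H:\mathcal S\to\mathbb R^l$. Put
$$W=\operatorname{epi}H=\{(I_A,w):A\in\mathcal S,\ w\in H(A)+\Lambda\}.$$

**1. Definitions:** a) $H$ is *$\Lambda$-convex* if, for all $A,B\in\mathcal S$ and every Morris sequence $(Z_n)$ for $(\alpha,A,B)$, we have $Z_n\in\mathcal S$ for large $n$ and
$$\operatorname{dist}\big(\alpha H(A)+(1-\alpha)H(B)-H(Z_n),\,\Lambda\big)\to0.$$

b) $H$ is *weakly continuous* if it has a weakly continuous extension to $\overline{\mathcal S}$, again written $H$.

c) $H$ is *regular* if it is bounded and $W$ is closed in $(\mathcal A,d)\times\mathbb R^l$. □

From now on $H$ is $\Lambda$-convex. By repeated halving of $\Omega$, fix sets $R_n$ of measure $1/2$ such that the functions $\rho_n=2I_{R_n}-1$ are orthonormal. Then $\rho_n\to0$ weakly, so
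$$Z_n(A,B)=(A\cap B)\cup\big((A\triangle B)\cap R_n\big)$$
is a Morris sequence for $(1/2,A,B)$.

**2. Remarks:** a) Subsequences of Morris sequences are Morris sequences. Hence the weakly continuous cone-convex functions on convex subfamilies considered in [9] satisfy Definition 1 a). They are regular whenever $\mathcal S$ is $d$-closed.

b) If $(I_A,w)$ and $(I_B,w')$ lie in $W$, there are $w_n\to(w+w')/2$ with $(I_{Z_n(A,B)},w_n)\in W$ for large $n$. So $\overline W$ is closed under midpoints, and is therefore convex (compare [9], Proposition 4). Likewise $\overline{\mathcal A}$ is convex, and hence equals $X$.

c) Let $H$ be regular. The weak closure $\Gamma$ of its graph is compact, so $\overline W=\Gamma+(\{0\}\times\Lambda)$. By (1), every point of $\overline W$ of the form $(I_A,w)$ belongs to $W$. □

For $h\in X$ define
$$P_nh=h+\rho_nh(1-h),\qquad J(h)=\int\sqrt{h(1-h)}\,d\mu .$$
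Thus $P_nh$ equals $2h-h^2$ on $R_n$ and $h^2$ off $R_n$. This pair of maps, and the contraction estimate in a) below, are borrowed from the theory of channel polarization [1, 2]. Part b) connects them with Morris convexity.

**3. LEMMA:** a) *For $h\in X$, we have $P_nh\to h$ weakly and $\lim J(P_nh)\le\frac{\sqrt3}{2}J(h)$.*

b) *If $(h,w)\in\operatorname{co}W$, there are $w_n\to w$ such that $(P_nh,w_n)\in\operatorname{co}W$ for large $n$.* □

*Proof:* a) Since $\rho_n\to0$ weakly, $P_nh\to h$ weakly and
$$\lim J(P_nh)=\tfrac12\int\sqrt{h(1-h)}\,\Big(\sqrt{(1-h)(2-h)}+\sqrt{h(1+h)}\Big)\,d\mu .$$
By the Cauchy–Schwarz inequality, the sum in parentheses is at most $\sqrt3$.

b) Write $(h,w)$ as a finite convex combination $\sum_i\lambda_i(I_{A_i},w^i)$ of points of $W$. The indicator of $Z_n(A_i,A_j)$ is $I_{A_i}I_{A_j}$ off $R_n$ and $1-(1-I_{A_i})(1-I_{A_j})$ on $R_n$. Hence
$$\sum_{i,j}\lambda_i\lambda_jI_{Z_n(A_i,A_j)}=P_nh.$$
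It remains to apply Remark 2 b) to each pair $(i,j)$. □

The next result produces a single cost $r$ that can be lowered by a fixed amount from every sufficiently fractional point, while the other data hardly change.

**4. PROPOSITION:** *Let $E\subset\overline W$ be weakly compact, let $\Xi\subset L^1$ be norm compact, and let $0<\eta\le1$ and $\delta>0$. There is $r\in X$ such that, for each $(h,w)\in E$ with $\int h(1-h)\,d\mu\ge\eta$, some $(g,w')\in\overline W$ satisfies*
$$|w'-w|\le\delta,\qquad\sup_{\varphi\in\Xi}|\langle\varphi,h-g\rangle|\le\delta,\qquad\langle r,h-g\rangle\ge\eta^2/4.\quad\square$$

*Proof:* 1. Put $\tau=\min(\delta/2,\eta^2/16)$ and $|f|_\Xi=\sup_{\varphi\in\Xi}|\langle\varphi,f\rangle|$. This seminorm is weakly continuous on bounded subsets of $L^\infty$. For $(f,v)\in\operatorname{co}W$, the set
$$V(f,v)=\{(h,w):|h-f|_\Xi<\tau,\ |w-v|<\tau,\ |\langle f,h-f\rangle|<\tau\}$$
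is weakly open in $X\times\mathbb R^l$. By Mazur's theorem, $\operatorname{co}W$ is dense in $\overline W$ for the norm of $L^2\times\mathbb R^l$, so these sets cover $\overline W$. Choose finitely many of them, $V(f_j,v_j)$, that cover $E$.

2. Let $\mathcal F$ be the finite family consisting of the functions
$$f_j,\qquad f_j^+=\min(f_j+\eta,1),\qquad f_j^-=\max(f_j-\eta,0).$$
Let $\Xi'$ consist of $\Xi$, the constant $1$ and the $f_j$. Fix $k$ with $(7/8)^k\le\tau$.

Apply Lemma 3 $k$ times, each time to the finitely many functions and points obtained at the previous stage. Take each index $n_i$ so large that $J$ is multiplied by at most $7/8$, the functions move by at most $\tau/k$ in $|\cdot|_{\Xi'}$, and the vectors move by at most $\tau/k$. This is possible because $\sqrt3/2<7/8$ and because a function with $J=0$ is fixed by every $P_n$. With $P=P_{n_k}\circ\dots\circ P_{n_1}$ we obtain
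$$J(Pf)\le\tau,\qquad|Pf-f|_{\Xi'}\le\tau\qquad(f\in\mathcal F),$$
together with vectors $v_j'$ such that $(Pf_j,v_j')\in\operatorname{co}W$ and $|v_j'-v_j|\le\tau$.

3. We have $(Pf)(x)=\theta_x(f(x))$, where $\theta_x$ is an increasing homeomorphism of $[0,1]$ that depends only on the signs $\rho_{n_1}(x),\dots,\rho_{n_k}(x)$. Set $r(x)=\theta_x^{-1}(1/2)$. This is a simple function with values in $(0,1)$.

For $f\in\mathcal F$, let $f^\sharp$ be the indicator of $\{f\ge r\}=\{Pf\ge1/2\}$. Then
$$\|Pf-f^\sharp\|_1=\int\min(Pf,1-Pf)\,d\mu\le J(Pf)\le\tau,$$
and so $|\mu\{f\ge r\}-\int f\,d\mu|\le2\tau$. The set $N_j=\{|r-f_j|<\eta\}$ is contained in $\{f_j^+\ge r\}\setminus\{f_j^-\ge r\}$. Therefore $\mu(N_j)\le2\eta+4\tau$.

4. Let $(h,w)\in E\cap V(f_j,v_j)$ with $\int h(1-h)\,d\mu\ge\eta$, and take $(g,w')=(Pf_j,v_j')$. The first two required inequalities hold because $2\tau\le\delta$. Pointwise,
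$$(r-f_j)(h-f_j^\sharp)\ge|r-f_j|\,h(1-h).$$
As $h(1-h)\le1/4$, integration gives
$$\langle r-f_j,h-f_j^\sharp\rangle\ge\eta\big(\eta-\mu(N_j)/4\big)\ge\eta^2/2-\tau .$$
Finally,
$$\langle r,h-g\rangle=\langle r-f_j,h-f_j^\sharp\rangle+\langle r-f_j,f_j^\sharp-g\rangle+\langle f_j,h-f_j\rangle+\langle f_j,f_j-g\rangle .$$
Each of the last three terms is at least $-\tau$, so the sum is at least $\eta^2/2-4\tau\ge\eta^2/4$. □

**5. Definitions:** a) A function $\psi\in L^1$ is *exceptional* for $H$ if, for some $b\in\mathbb R^l$, the form $\langle\psi,h\rangle+bw$ attains its minimum over $\overline W$ at a point $(h,w)$ where $h$ is not an indicator. The set of exceptional functions is denoted by $\mathcal E(H)$.

b) A subset of $L^1$ is *porous* if, for some $c>0$, every ball of any radius $\varepsilon$ contains a ball of radius $c\varepsilon$ that misses the subset. A countable union of porous sets is *σ-porous*. Such a union is meagre. □

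**6. THEOREM:** *For every σ-compact set $\Xi\subset L^1$, the set $\mathcal E(H)+\Xi$ is σ-porous. In particular $\mathcal E(H)$ is σ-porous.* □

*Proof:* We may assume that $\Xi$ is compact. For an integer $N\ge1$ put $\eta=1/N$. Let $\mathcal E_N$ consist of those $\psi$ for which Definition 5 a) holds with
$$|b|\le N,\qquad|w|\le N,\qquad\int h(1-h)\,d\mu\ge\eta.\tag{2}$$
Since $\mathcal E(H)=\bigcup_N\mathcal E_N$, it suffices to prove that $\mathcal E_N+\Xi$ is porous.

Let $\psi_0\in L^1$ and $\varepsilon>0$, and choose $\delta>0$ with $(N+1)\delta<\varepsilon\eta^2/8$. Let $r$ be given by Proposition 4 for $E=\{(h,w)\in\overline W:|w|\le N\}$ and the compact set $\psi_0-\Xi$. Consider $\psi=\psi_0+\varepsilon r+\chi$ with $\|\chi\|_1\le\varepsilon\eta^2/8$, and let $\varphi\in\Xi$. If $b$ and $(h,w)\in\overline W$ satisfy (2), the corresponding point $(g,w')$ gives
$$\langle\psi-\varphi,h-g\rangle+b(w-w')\ge-\delta+\varepsilon\eta^2/4-\varepsilon\eta^2/8-N\delta>0.$$
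So $(h,w)$ is not a minimizer, and $\psi-\varphi\notin\mathcal E_N$. The ball of radius $2\varepsilon$ about $\psi_0$ thus contains a ball of radius $\varepsilon\eta^2/8$ that misses $\mathcal E_N+\Xi$. □

We shall also use a known fact, a Hilbert space form of Stegall's variational principle [15]. We include its short proof.

**7. LEMMA:** *Let $Y\subset X$ be nonempty, let $f:Y\to\mathbb R$ be bounded, and put $f_\psi=f+\langle\psi,\cdot\rangle$. For all $\psi$ in a dense $G_\delta$ subset of $L^1$, the $L^2$-diameter of $\{h\in Y:f_\psi(h)\le\inf_Yf_\psi+\delta\}$ tends to $0$ with $\delta$.* □

*Proof:* For $\eta>0$, let $O_\eta$ be the set of $\psi$ for which this diameter is at most $\eta$ for some $\delta>0$. It is open, because $|f_\psi-f_{\psi'}|\le\|\psi-\psi'\|_1$.

Given $\psi_0$ and $\varepsilon>0$, put $\delta=\varepsilon\eta^2/8$. Choose $h_0\in Y$ at which $f_{\psi_0}-\varepsilon\|\cdot\|_2^2$ is within $\delta$ of its infimum. For $\psi=\psi_0-2\varepsilon h_0$ we get
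$$f_\psi(h)-f_\psi(h_0)\ge\varepsilon\|h-h_0\|_2^2-\delta\qquad(h\in Y),$$
so $\psi\in O_\eta$. Hence $O_\eta$ is dense, and $\bigcap_nO_{1/n}$ is the required set. □

## 3. DUALITY IN VECTOR OPTIMIZATION WITH SET FUNCTIONS

Let $C\subset\mathbb R^p$ be a closed convex pointed cone with nonempty interior, and fix $e\in\operatorname{int}C$. Let $K\subset\mathbb R^m$ be any closed convex cone. Let $F:\mathcal S\to\mathbb R^p$ be $C$-convex and let $G:\mathcal S\to\mathbb R^m$ be $K$-convex. Then $H=(F,G)$ is $(C\times K)$-convex. The primal problem is
$$(P)\qquad C\text{-min}\,F(\mathcal D),\qquad\mathcal D=\{A\in\mathcal S:G(A)\in-K\}.$$

A set $A_0\in\mathcal D$ is *minimal* if $F(A_0)\notin F(\mathcal D)+(C\setminus\{0\})$, and *weakly minimal* if $F(A_0)\notin F(\mathcal D)+\operatorname{int}C$. It is *proper* if it minimizes $aF$ over $\mathcal D$ for some $a\in\operatorname{int}C^*$. The values of the minimal and of the proper solutions form the sets $C\text{-min}\,F(\mathcal D)$ and $pC\text{-min}\,F(\mathcal D)$. For $T\subset\mathbb R^p$, the set $C\text{-max}\,T$ consists of the $y\in T$ with $T\cap(y+C)=\{y\}$.

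Let $\mathcal U$ be the set of $p\times m$ matrices $U$ with $UK\subset C$. Let $L(U)$ be the closure of $\{F(A)+UG(A):A\in\mathcal S\}$. Put
$$\Psi(a,u)=\{y\in\mathbb R^p:ay\le aF(A)+uG(A)\ \text{ for all }A\in\mathcal S\},$$
$$\Phi(U)=\{y\in\mathbb R^p:y\notin L(U)+(C\setminus\{0\})\}.$$
The two dual problems are $C\text{-max}\,T^*$ and $C\text{-max}\,S^*$, where
$$T^*=\bigcup\{\Psi(a,u):a\in\operatorname{int}C^*,\ u\in K^*\},\qquad S^*=\bigcup\{\Phi(U):U\in\mathcal U\}.$$
For weakly continuous data, the duals $(D_2)$ and $(D_3)$ of [9] are obtained from these by intersecting with $F(\mathcal D)$.

**8. Remarks** (weak duality, as in [9]): a) For $a\in C^*\setminus\{0\}$ and $u\in K^*$, define $U_{a,u}z=\frac{uz}{ae}\,e$. Then $U_{a,u}\in\mathcal U$ and $aU_{a,u}=u$. If $a\in\operatorname{int}C^*$, it follows that $\Psi(a,u)\subset\Phi(U_{a,u})$. Thus $T^*\subset S^*$.

b) For $A\in\mathcal D$ and $U\in\mathcal U$ we have $F(A)\in L(U)+C$. As $C$ is pointed, $S^*$ does not meet $F(\mathcal D)+(C\setminus\{0\})$. Hence each point of $F(\mathcal D)\cap S^*$ belongs both to $C\text{-min}\,F(\mathcal D)$ and to $C\text{-max}\,S^*$.

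c) For $u\in K^*$ we have $uG\le0$ on $\mathcal D$. So if $A_0\in\mathcal D$ and $F(A_0)\in\Psi(a,u)$, then $A_0$ minimizes $aF$ over $\mathcal D$ and $uG(A_0)=0$. By a) and b), each point of $F(\mathcal D)\cap T^*$ belongs to $C\text{-max}\,T^*$. □

We consider three hypotheses, in which ri denotes relative interior.

**(H1)** $G(A_1)\in-\operatorname{int}K$ for some $A_1\in\mathcal S$ (Slater's condition).

**(H2)** $H$ is regular and $0\in\operatorname{ri}\big(\operatorname{co}G(\mathcal S)+K\big)$.

**(H3)** $\mathcal S=\mathcal A$, the functions $F$ and $G$ are weakly continuous, and $G$ satisfies:

> **(Q)** Whenever $\psi\in L^1$ and $A\in\mathcal D$ minimizes $\psi(\cdot)$ over $\mathcal D$, there is $u\in K^*$ such that $\psi(A)\le\psi(B)+uG(B)$ for all $B\in\mathcal A$.

For regular data, (H1) implies (H2). Hypothesis (H2) also admits equality constraints.

For $\psi\in L^1$ put $F_\psi(A)=F(A)+\psi(A)e$ and $W_\psi=\operatorname{epi}(F_\psi,G)$. The pair $(F_\psi,G)$ is $(C\times K)$-convex, and it is regular if $H$ is. Moreover
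$$\overline W_\psi=\{(h,\,y+\langle\psi,h\rangle e,\,z):(h,y,z)\in\overline W\}.\tag{3}$$

**9. LEMMA:** *Assume* (H2). *For $\psi\in L^1$ and $a\in C^*$, the minimum*
$$v_\psi(a)=\min\{ay:(h,y,0)\in\overline W_\psi\}$$
*is attained, and there is $u\in K^*$ such that*
$$ay+uz\ge v_\psi(a)\qquad\text{for all }(h,y,z)\in\overline W_\psi.\quad\square\tag{4}$$

*Proof:* The function $z\mapsto\inf\{ay:(h,y,z)\in\overline W_\psi\}$ is convex and bounded below. Its domain lies between $\operatorname{co}G(\mathcal S)+K$ and the closure of that set, so $0$ is in the relative interior of the domain. The function therefore has a subgradient $-u$ at $0$ ([14], Theorem 23.4). This gives (4). Since $z$ may be replaced by any point of $z+K$, we have $u\in K^*$.

Let $\Gamma_\psi$ be the weak closure of the graph of $(F_\psi,G)$. By Remark 2 c), the infimum at $z=0$ is the minimum of $ay$ over the compact set $\{(h,y,z)\in\Gamma_\psi:z\in-K\}$, and it is attained. □

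**10. PROPOSITION:** *Assume* (H2), *let $a\in C^*\setminus\{0\}$, and let $u$ be as in Lemma 9.*

a) *If $\psi\notin\mathcal E(H)$, then $aF_\psi$ has a unique minimizer $A=A(a)$ over $\mathcal D$. It satisfies $aF_\psi(A)=v_\psi(a)$ and $uG(A)=0$. Equality in* (4) *implies*
$$h=I_A,\qquad y\in F_\psi(A)+C,\qquad z\in G(A)+K.\tag{5}$$

b) *For every $\psi\in L^1$, $\inf_{\mathcal D}aF_\psi=v_\psi(a)$.* □

*Proof:* a) By (3), a point of equality in (4) corresponds to a minimizer over $\overline W$ of $\langle\psi,h\rangle+(ay+uz)/(ae)$. Its component $h$ is therefore an indicator. The points of equality form a convex set, and the midpoint of two distinct indicators is not an indicator. So all these points have the same component $h=I_A$. By Remark 2 c) they lie in $W_\psi$, which gives $A\in\mathcal S$ and (5).

One of these points has $z=0$. Hence $A\in\mathcal D$ and $aF_\psi(A)\le v_\psi(a)$. For $B\in\mathcal D$ we have $(I_B,F_\psi(B),0)\in W_\psi$, so $aF_\psi(B)\ge v_\psi(a)$, with equality only if $B=A$. Finally, (4) at $(I_A,F_\psi(A),G(A))$ gives $uG(A)\ge0$, and hence $uG(A)=0$.

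b) Both sides are Lipschitz functions of $\psi$. By a) and Theorem 6 they agree on a dense set. □

We turn to (Q). This condition concerns only minima that are attained by sets. Nevertheless it controls all the fractional feasible points.

**11. PROPOSITION:** *Let $\mathcal S=\mathcal A$, let $G$ be weakly continuous and satisfy* (Q), *and suppose $\mathcal D\ne\varnothing$. Put $Y=\{h\in X:G(h)\in-K\}$. Then $Y=\overline{\mathcal D}$, and $Y$ contains a function $g$ with $c\le g\le1-c$ for some constant $c>0$.* □

*Proof:* By continuity, $\overline{\operatorname{epi}G}=\{(h,z):h\in X,\ z\in G(h)+K\}$. So $Y$ is convex and weakly compact. Also $\mathcal D$ is $d$-closed.

1. *$Y$ is the weakly closed convex hull of $\mathcal D$.* Put $\omega(\psi)=\inf_{A\in\mathcal D}\psi(A)$ and $\gamma(h)=\operatorname{dist}(G(h),-K)$. The sets
$$E_N=\{\psi\in L^1:\omega(\psi)\le\langle\psi,h\rangle+N\gamma(h)\ \text{ for all }h\in X\},\qquad N=1,2,\dots,$$
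are closed. Apply Lemma 7 to the zero function on the complete space $\mathcal D$. It shows that $\omega(\psi)$ is attained for all $\psi$ in a dense $G_\delta$. Since $uG\le|u|\gamma$ for $u\in K^*$ and $\overline{\mathcal A}=X$, condition (Q) puts each such $\psi$ in some $E_N$.

Thus $\omega(\psi)=\min_Y\langle\psi,\cdot\rangle$ on a dense set, and hence for all $\psi$. The claim follows by separation.

2. *Construction of $g$.* By Baire's theorem, some $E_N$ contains a closed ball, say of centre $\psi_0$ and radius $s>0$. The weakly continuous function
$$\sigma(h)=\langle\psi_0,h\rangle+N\gamma(h)-\omega(\psi_0)$$
vanishes at a minimizer $h_*$ of $\langle\psi_0,\cdot\rangle$ over $Y$. For $\|\varphi\|_1\le s$, the inequality $\omega(\psi_0)+\omega(\varphi)\le\omega(\psi_0+\varphi)$ gives
$$\omega(\varphi)-\langle\varphi,h\rangle\le\sigma(h)\qquad(h\in X).$$
Consequently, if $\sigma(h)<s/4$, then $Y$ meets the ball $\{q:\|q-h\|_\infty\le1/4\}$. Otherwise strict separation of these weakly compact convex sets would give $\varphi$ with $\|\varphi\|_1=s$ and $\omega(\varphi)>\langle\varphi,h\rangle+s/4$.

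Partition $\Omega$ into sets $B_1,\dots,B_n$ of measure $1/n$. Let $h_i$ equal $1/2$ on $B_i$ and $h_*$ elsewhere. As $\sigma$ is $L^1$-continuous on $X$, we may take $n$ so large that $\sigma(h_i)<s/4$ for every $i$. There are then $q_i\in Y$ with $1/4\le q_i\le3/4$ on $B_i$. Their average is the required $g$, with $c=1/(4n)$.

3. *Density.* Suppose that $q_0\in Y\setminus\overline{\mathcal D}$. There are $\varphi_1,\dots,\varphi_k\in L^1$ such that
$$f(h)=\sum_i\langle\varphi_i,h-q_0\rangle^2$$
is at least $1$ on $\overline{\mathcal D}$. By Theorem 6 we can choose $\psi$ in the dense $G_\delta$ of Lemma 7 for $(Y,f)$ so that
$$\|\psi\|_1<1,\qquad\psi\notin\mathcal E(G)+\operatorname{span}(\varphi_1,\dots,\varphi_k).$$
Then $f_\psi$ has a unique minimizer $q$ over $Y$. As $f(q)\le\langle\psi,q_0-q\rangle<1$, we have $q\notin\overline{\mathcal D}$.

The value $f_\psi(h)$ depends only on $\pi(h)=(\langle\varphi_1,h\rangle,\dots,\langle\varphi_k,h\rangle,\langle\psi,h\rangle)$. The convex hull of the compact set $\pi(\overline{\mathcal D})$ is compact, so by step 1 it equals $\pi(Y)$. By uniqueness, $q$ is therefore a finite convex combination of points of $\overline{\mathcal D}$. Write
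$$q=\lambda h_1+(1-\lambda)h_2,\qquad0<\lambda\le1,\quad h_1\in\overline{\mathcal D},\quad h_2\in Y.$$

Take a net $(A_\iota)$ in $\mathcal D$ converging weakly to $h_1$. The points $q+\lambda(I_{A_\iota}-h_1)$ lie in $Y$, and their values under $f_\psi$ tend to the minimum. By the choice of $\psi$ they converge to $q$ in $L^2$. Hence $I_{A_\iota}\to h_1$ in $L^2$, and $h_1=I_A$ for some $A\in\mathcal D$.

Differentiating $f_\psi$ along segments of $Y$ shows that $q$ minimizes $\langle\xi,\cdot\rangle$ over $Y$, where
$$\xi=\psi+2\sum_i\langle\varphi_i,q-q_0\rangle\varphi_i\notin\mathcal E(G).$$
Since $\lambda>0$, the point $I_A$ is also a minimizer. By (Q) there is $u\in K^*$ such that
$$\langle\xi,h\rangle+uz\ge\xi(A)=\langle\xi,q\rangle\qquad\text{on }\overline{\operatorname{epi}G}.$$
Equality holds at the point $(q,0)$ of this set. As $\xi$ is not exceptional, $q$ is an indicator. Then $q\in\mathcal D$, a contradiction. □

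**12. THEOREM (duality):** a) *Assume* (H1), (H2) *or* (H3). *A set $A_0\in\mathcal D$ is proper if and only if $F(A_0)\in\Psi(a,u)$ for some $a\in\operatorname{int}C^*$ and $u\in K^*$. In that case $uG(A_0)=0$, and $U=U_{a,u}$ satisfies $F(A_0)\in\Phi(U)$ and $UG(A_0)=0$. Moreover*
$$pC\text{-min}\,F(\mathcal D)=F(\mathcal D)\cap C\text{-max}\,T^*\subset F(\mathcal D)\cap C\text{-max}\,S^*\subset C\text{-min}\,F(\mathcal D).$$

b) *Let $\mathcal S=\mathcal A$ and let $G$ be weakly continuous. The equivalence in* a) *holds for every weakly continuous $C$-convex $F$ if and only if $G$ satisfies* (Q). □

*Proof:* a) Let $A_0$ minimize $aF$ over $\mathcal D$, where $a\in\operatorname{int}C^*$. In view of Remarks 8, it is enough to find $u\in K^*$ with $F(A_0)\in\Psi(a,u)$.

*Case* (H1). This is the classical separation argument [13]. The image of $W$ under $(h,y,z)\mapsto(ay,z)$ misses the open convex set $(-\infty,aF(A_0))\times(-\operatorname{int}K)$. So does the convex image of $\overline W$. Separation gives a nonzero pair $(\beta,u)\in\mathbb R_+\times K^*$ with $\beta aF+uG\ge\beta aF(A_0)$ on $\mathcal S$. Evaluation at $A_1$ excludes $\beta=0$, and we divide by $\beta$.

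*Case* (H2). Use Lemma 9 and Proposition 10 b) with $\psi=0$.

*Case* (H3). The function $f=aF$ is weakly continuous on $X$, and it is convex by Remark 2 b). By Proposition 11, $h_0=I_{A_0}$ minimizes $f$ over $Y$. Extend $f$ by $+\infty$ outside $X$. It is then finite and norm continuous at the point $g\in Y$ of Proposition 11. The subdifferential sum rule ([6], Chapter I, Proposition 5.6) yields $\ell\in(L^\infty)^*$ such that
$$f(h)-f(h_0)\ge\ell(h-h_0)\quad(h\in X),\qquad\ell(q-h_0)\ge0\quad(q\in Y).\tag{6}$$

By the Yosida–Hewitt theorem [16], $\ell=\langle\psi,\cdot\rangle+\ell_s$, where $\psi\in L^1$ and there are sets $B_n$ with $\mu(B_n)\to0$ such that $\ell_s(\zeta)=\ell_s(\zeta I_{B_n})$ for all $\zeta\in L^\infty$ and all $n$.

Fix $h\in X$ and put $\zeta=h-h_0$. Apply the first inequality of (6) to $h_0+\zeta(1-I_{B_n})$ and to $h_0+\zeta I_{B_n}$. These points of $X$ converge weakly to $h$ and to $h_0$ respectively. In the limit,
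$$f(h)-f(h_0)\ge\langle\psi,h-h_0\rangle,\qquad\ell_s(h-h_0)\le0.$$
The second of these inequalities, together with (6), shows that $A_0$ minimizes $\psi(\cdot)$ over $\mathcal D$. With $u$ given by (Q), the first yields
$$aF(B)-aF(A_0)\ge\psi(B)-\psi(A_0)\ge-uG(B)\qquad(B\in\mathcal A),$$
as required.

b) Sufficiency is case (H3). For necessity, let $A$ minimize $\psi(\cdot)$ over $\mathcal D$. Then $A$ is proper for the weakly continuous $C$-convex function $F=\psi(\cdot)e$. If $F(A)\in\Psi(a,u)$, then $u/(ae)$ is the multiplier required by (Q). □

**13. THEOREM (exact duality):** *Assume* (H2) *and let $\psi$ lie outside the σ-porous set $\mathcal E(H)$. Form the primal and dual problems with $F_\psi$ in place of $F$.*

a) *For every $a\in C^*\setminus\{0\}$, the function $aF_\psi$ has exactly one minimizer $A(a)$ over $\mathcal D$. The map $a\mapsto A(a)$ is $d$-continuous.*

b) *For $A_0\in\mathcal D$ the following are equivalent:*

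- (i) *$A_0$ is minimal;*
- (ii) *$A_0$ is weakly minimal;*
- (iii) *$A_0=A(a)$ for some $a\in C^*\setminus\{0\}$;*
- (iv) *there is $U\in\mathcal U$ with $F_\psi(A_0)\in\Phi(U)$ and $UG(A_0)=0$.*

c) *The set $F_\psi(\mathcal D)+C$ is closed and convex, and*
$$pC\text{-min}\,F_\psi(\mathcal D)=C\text{-max}\,T^*\ne\varnothing,\qquad C\text{-min}\,F_\psi(\mathcal D)=C\text{-max}\,S^*.\quad\square$$

*Proof:* We drop the subscript $\psi$ from $F$, $W$, $\Gamma$ and $v$.

1. Existence and uniqueness in a) are given by Proposition 10. The function $v$ is continuous on $C^*$ because $F(\mathcal D)$ is bounded. Let $a_n\to a$ in $C^*\setminus\{0\}$. Every weak cluster point $(h,y,0)$ of $(I_{A(a_n)},F(A(a_n)),0)$ lies in $\overline W$ and satisfies $ay=v(a)$. By (5), $h=I_{A(a)}$. Compactness and (1) now give $d(A(a_n),A(a))\to0$.

2. Let $M=\{y:(h,y,0)\in\overline W\text{ for some }h\}$. This convex set contains $F(\mathcal D)$. By Remark 2 c) it is the sum of a compact set and $C$, so it is closed.

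A boundary point $y$ of $M$ has a supporting vector $a\ne0$. Necessarily $a\in C^*$ and $ay=v(a)$, so (5) gives $y\in F(A(a))+C$. Every point of $M$ has the form $y+te$ with $y$ a boundary point and $t\ge0$. Hence $M=F(\mathcal D)+C$.

3. Clearly (i) implies (ii). If (ii) holds, then $F(A_0)-te\notin M$ for all $t>0$, so $F(A_0)$ is a boundary point of $M$. Thus $aF(A_0)=v(a)$ for some $a\in C^*\setminus\{0\}$, which gives (iii).

Assume (iii). Take $u$ from Lemma 9 and put $U=U_{a,u}$. Then $UG(A_0)=0$ by Proposition 10. By compactness, $L(U)=\{y+Uz:(h,y,z)\in\Gamma\}$. Suppose that
$$F(A_0)=y+Uz+c,\qquad(h,y,z)\in\Gamma,\quad c\in C.$$
Multiplying by $a$ gives $ay+uz\le v(a)$, so equality holds in (4). By (5),
$$y+Uz\in F(A_0)+UG(A_0)+C=F(A_0)+C.$$
Hence $-c\in C$, and so $c=0$. This proves (iv). Finally, (iv) implies (i) by Remark 8 b).

4. By step 3, Proposition 10 and Remarks 8, the minimal values lie in $C\text{-max}\,S^*$ and the proper values lie in $C\text{-max}\,T^*$. Proper solutions exist by a).

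For the reverse inclusions, we first show that $\mathbb R^p\setminus M\subset T^*$. If $y\notin M$, strict separation gives $a\in C^*$ with $ay<v(a)$. By continuity we may take $a\in\operatorname{int}C^*$, and then $y\in\Psi(a,u)$ by (4).

The set $\mathbb R^p\setminus M$ is open and contained in $T^*\subset S^*$. It therefore contains no $C$-maximal point of $T^*$ or of $S^*$. So every such maximal point lies in $M=F(\mathcal D)+C$, and by Remark 8 b) it lies in $F(\mathcal D)$. By Remarks 8 c) and b), it is a proper value in the case of $T^*$ and a minimal value in the case of $S^*$. □

**14. Examples:** Take Lebesgue measure on $[0,1]$, $\mathcal S=\mathcal A$ and $K=\mathbb R_+$. Put $(Vh)(x)=\int_0^xh$. The operator $V$ is injective and compact on $L^2$.

a) *The perturbation in Theorem 13 is needed.* Let $C=\mathbb R^2_+$, $G=-1$ and
$$F(h)=\Big(\big\|V\big(h-\textstyle\int h\big)\big\|_2,\ \big|\textstyle\int h-\tfrac12\big|\Big).$$
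Both (H2) and the hypotheses of [9] hold. Among sets, the first criterion vanishes only at $\varnothing$ and $\Omega$, whereas $F(R_n)=(t_n,0)$ with $t_n\to0$. So there is no proper solution, and the only minimal value is $(0,1/2)$. On the other hand $T^*=S^*=\{0\}\cup(\mathbb R^2\setminus\mathbb R^2_+)$. Thus the minimal solutions have no matrix multiplier, and the only maximal dual value, $(0,0)$, is not attained.

b) *Condition* (Q) *can hold when* (H1) *and* (H2) *fail.* Let $(A_n)$ be $d$-dense in $\mathcal A$, let $0<\varepsilon_n\le1/4$ with $\varepsilon_n\to0$, and put
$$G(h)=\sup_n\,\max\big(0,\ \varepsilon_n-\|h-I_{A_n}\|_1\big).$$
By (1), $G$ is convex and weakly continuous on $X$. Since $G\ge0$, both (H1) and (H2) fail. The family $\mathcal D$ is even nowhere dense for $d$.

If $G(h)=t$, then $q=(1-4t)h+2t$ satisfies $G(q)=0$ and $\|q-h\|_\infty\le2t$. So, with $Y=\{h\in X:G(h)=0\}$,
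$$\min_Y\langle\psi,\cdot\rangle\le\langle\psi,h\rangle+2\|\psi\|_1G(h)\qquad(h\in X).$$
For $\psi\notin\mathcal E(G)$, this forces the minimum over $Y$ to be attained at an indicator. By density, the minimum equals $\inf_{A\in\mathcal D}\psi(A)$ for every $\psi$. Hence (Q) holds with $u=2\|\psi\|_1$.

c) *It is not enough to verify* (Q) *at the solution under study.* Let $\mathcal D$ consist of $\varnothing$ and the dyadic intervals of length at most $1/2$. This family is $d$-closed. Let $Y$ be its weakly closed convex hull, and put $G(h)=\min_{q\in Y}\|V(h-q)\|_2$, a weakly continuous convex function. An indicator in $Y$ is an extreme point of $Y$, so it belongs to $\mathcal D$ by Milman's theorem and (1). Thus $\mathcal D$ is the feasible family of $G$.

If $\varnothing$ minimizes $\psi(\cdot)$ over $\mathcal D$, then $\psi\ge0$ almost everywhere, and $u=0$ is a multiplier. Now let $C=\mathbb R_+$ and
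$$F(h)=-\min\Big(\int_0^{1/2}h,\ \int_{1/2}^1h\Big).$$
This convex criterion vanishes on $\mathcal D$, so $\varnothing$ is proper. It has no multiplier, because the constant function $1/2$ gives $F=-1/4$ and $G=0$. □

**15. Remarks:** 1. Theorem 22 of [9], with feasibility of $A_0$ understood, follows from case (H1) of Theorem 12 and Remarks 8. That case uses no new idea. The new duality results are cases (H2) and (H3), part b) of Theorem 12, and Theorem 13.

2. Condition (Q) is modelled on the basic constraint qualification of ordinary convex programming (see [11]). There the feasible set is convex, and for continuous objectives the passage from linear to convex is made one point at a time by the sum rule. Example 14 c) shows that the pointwise statement is false for set functions. This is why Proposition 11 is needed.

3. Let $\Xi\subset L^1$ be σ-compact, for instance a finite-dimensional space of prices. By Theorem 6, for all $\psi$ outside a σ-porous set, Theorem 13 applies to $\psi+\varphi$ for every $\varphi\in\Xi$ simultaneously. □

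## 4. CONCLUSION

For weakly continuous cone-convex data on the whole σ-algebra, (Q) is exactly the condition under which Kouada's characterization of proper solutions holds for all criteria. We do not claim this equivalence for other convex subfamilies. There, regularity and a relative interior condition suffice, without weak continuity. Under those two hypotheses, a generic additive perturbation of the criteria makes the maximal values of the two duals coincide with the proper values and with all the minimal values, respectively.
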